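# The Price of Confidence in Certifying Feasibility with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying with bandit feedback that an unknown linear constraint in $\mathbb R^d$ is feasible costs $\Omega(d/\Gamma^2)$ samples at signal level $\Gamma$, but only $O(\log(1/\delta)/\Gamma^2)$ as the error level $\delta$ vanishes. We determine what happens in between, for symmetric domains and tolerances that are small relative to $\Gamma$. With $L=\log(1/\delta)$, the worst-case cost is
$$\big(\min\{dL,\ d^{4/3}L^{1/3}\}+L\big)/\Gamma^2$$
up to logarithmic factors, and up to constants once $L\ge\sqrt d\log^{3/2}d$. On the Euclidean ball it is $(d\sqrt L+L)/\Gamma^2$. Thus the dimension-free regime begins only at $\delta=e^{-\Theta(d^2)}$. The cube root comes from a sharp weak learning result for linear bandits: finding an action that earns a fraction $\beta\gtrsim\sqrt{\log(d)/d}$ of the optimal value $\gamma$ takes $\Theta(\beta d^2/\gamma^2)$ samples in the worst case.

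## 1 Introduction

Gangrade, Gopalan, Saligrama and Scott (2024) introduced the problem of testing, from noisy evaluations, whether an unknown linear program is feasible. Their test, EOGT, stops after $\widetilde O((d^2+dL)/\Gamma^2)$ rounds. They also observed that the asymptotic theory, which prices a feasible instance at about $L/\Gamma^2$, conceals a search cost of $\Omega(d/\Gamma^2)$. The asymptotic price can therefore be accurate only when $L\gtrsim d$.

This observation suggests a question. *How small must $\delta$ really be before the dimension stops mattering, and what does confidence cost until then?*

For $d$ orthogonal arms the two costs add, since one can locate a good arm and then verify it. For linear bandits the answer is different. To see it, we work where testing at fixed confidence is cheap. The domain is symmetric about a baseline action, and we ask if some action improves on the baseline by a tolerance $\alpha$ that is small compared to $\Gamma$. For $\alpha\le\Gamma/(32\sqrt d)$, the minimax value of $\Gamma^2\mathbb E[\tau]$ on feasible instances is as follows, up to logarithmic factors. The last two columns are new.

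| Confidence | Orthogonal arms | Euclidean ball | Worst symmetric domain |
|---|---|---|---|
| $L\le\sqrt d$ | $d$ | $d\sqrt L$ | $dL$ |
| $\sqrt d\le L\le d^2$ | $d+L$ | $d\sqrt L$ | $d^{4/3}L^{1/3}$ |
| $L\ge d^2$ | $L$ | $L$ | $L$ |

**Our contributions** are the following.

- We show that $O(\beta d^2/\gamma^2)$ samples find a $\beta$-fraction of the optimal value $\gamma$ on every symmetric domain, for $\beta\gtrsim d^{-1/2}$. The proof analyses a posterior sampler that deliberately discards information.
- We use this to build a test that attains the above rates without knowing $\Gamma$, and that returns a feasible action. Up to logarithms, the worst-case rates persist for any fixed number of constraints over convex domains.
- We prove matching lower bounds for all adaptive tests. For $\delta\le e^{-d}$, they match up to constants at every tolerance $\alpha\le\Gamma$.

### 1.1 Related Work

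**Feasibility and global null testing.** Kaufmann et al. (2018) developed the asymptotic theory for finitely many arms. Sandoval et al. (2026) and Imbens et al. (2026) study related finite-armed global nulls. In the linear setting, finding a near-optimal action and then verifying it, in the manner of Karnin (2016), costs $O((d^2+L)/\Gamma^2)$ on feasible instances. For small tolerances, the best earlier lower bound we know is $\Omega((d+L)/\Gamma^2)$.

**Estimating the optimal value.** Maiti et al. (2026) estimate the optimal value on the ball to accuracy $\Gamma$ with $O(dL/\Gamma^2)$ samples. Meisami (2026) shows that the cube needs $\Theta(d^2/(\Gamma^2\log d))$ samples at fixed $\delta$. That argument also applies to testing with a large tolerance, so some restriction on $\alpha$ is needed for our rates. The $\Omega(dL/\Gamma^2)$ bound in that paper counts samples at the zero parameter, which is infeasible for us. At $L=d$, all the upper bounds just mentioned are about $d^2/\Gamma^2$. Ours are $d^{5/3}/\Gamma^2$ in general and $d^{3/2}/\Gamma^2$ on the ball.

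**Weak learning.** Lattimore and Hao (2021) and Rajaraman et al. (2023) study the early phase of learning on the ball. The latter show that a fraction $\beta\gtrsim d^{-1/2}$ costs $\widetilde O(\beta^2d^2/\gamma^2)$ there. The ball is a hardest domain for constant $\beta$, but our results show that it is polynomially easier than the worst case for small $\beta$.

**Techniques.** Our upper bound draws on the analysis of Thompson sampling by Russo and Van Roy (2016). It also uses stochastic localisation with a covariance-dependent control (Eldan, 2013), read as a Gaussian channel (El Alaoui and Montanari, 2022). Our lower bound uses soft covering by a random code (Han and Verdú, 1993).

## 2 Definitions and Problem Statement

*Notation.* The symbols $c,C$ denote absolute constants, and $\lesssim,\gtrsim,\asymp$ hide them. Norms are Euclidean, and $g,g'$ are independent standard Gaussian vectors.

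**Setting.** The domain $\mathcal X=-\mathcal X$ is a compact spanning subset of the unit ball of $\mathbb R^d$. The tester knows $\mathcal X$, a tolerance $\alpha>0$, and $\delta\le1/10$. The constraint vector $a$ is unknown, with $\|a\|\le1$. In round $t$ the tester plays $x_t\in\mathcal X$ and sees $S_t=a^\top x_t+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,1)$. Put
$$h(a)=\max_{x\in\mathcal X}a^\top x,\qquad \Gamma=h(a)-\alpha .$$
The instance is *feasible* if its *signal level* $\Gamma$ is nonnegative. Multiple constraints are treated in §3.5.

**Definition 1.** A test, with stopping time $\tau$, is *reliable* if for every $a$ its verdict is wrong with probability at most $\delta$. It is *valid* if it also stops almost surely whenever $\Gamma\neq0$. It is *constructive* if each verdict of feasibility comes with an action $\hat x$, and the probability of returning one with $a^\top\hat x<\alpha$ is at most $\delta$.

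**Definition 2.** For $\beta\in(0,3/4]$ and $\gamma\in(0,1]$, a *$(\beta,\gamma)$-scout* is a procedure with a fixed sample budget that returns an action $x$. Whenever $\gamma\le h(a)\le2\gamma$, it must achieve $a^\top x\ge\beta h(a)$ with probability at least $1/2$.

## 3 Feasibility Tests Based on Weak Learning

### 3.1 Motivation

A verdict of feasibility must rule out $a=0$. The relative entropy between the two instances is $\frac12\mathbb E\sum_t(a^\top x_t)^2$, so this sum must reach order $L$. With an action of value $\beta h(a)$, that takes about $L/(\beta\Gamma)^2$ rounds. If finding such an action costs $\kappa(\beta)/\Gamma^2$, we should minimise $\kappa(\beta)+L/\beta^2$.

Low-regret methods aim at $\beta\approx1$. We will show that $\kappa(\beta)\approx\beta d^2$, so the best choice is $\beta\approx(L/d^2)^{1/3}$. The difficulty is that the budget is then far below $d^2/\Gamma^2$, and the error of least squares can be much larger than $a$ itself.

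### 3.2 Background on Designs, and on Reverse Hypercontractivity

The first tool is a standard exchange argument (see Madan et al., 2019).

**Lemma 3.** *There are $b_1,\dots,b_{2d}\in\mathcal X$ and linear coordinates in which $\sum_jb_jb_j^\top=I$ and $\mathcal X$ lies in the unit ball.*

*Proof.* Maximise $\det\sum_jb_jb_j^\top$, and choose coordinates that make this sum $I$. Swapping $b_j$ for $x\in\mathcal X$ gives $(1-\|b_j\|^2)(1+\|x\|^2)+(b_j^\top x)^2\le1$. Summing over $j$ gives $(d+1)\|x\|^2\le d$. ∎

Our scouts for general domains use these coordinates, with $a$ transformed so that the scores $a^\top x$ are unchanged. Then $\|a\|\ge h(a)$, and playing each $b_j$ exactly $N$ times yields an estimate $\hat a\sim\mathcal N(a,I/N)$.

The second tool is the reverse hypercontractive inequality of Borell (1982), with exponents $1/2$ and $-1$.

**Lemma 4.** *For measurable $f\ge0$, let $F(g)=\mathbb E\big[f(\tfrac12g+\tfrac{\sqrt3}2g')\mid g\big]$. Then $\mathbb E[1/F(g)]\le\big(\mathbb E\sqrt{f(g)}\big)^{-2}$.*

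### 3.3 Weak Learning by Discarding Information

The main ingredient concerns a single Gaussian observation.

**Theorem 5.** *Let $\mathcal Y=-\mathcal Y$ be a finite subset of the unit ball of $\mathbb R^d$, and let $0<r\le\sqrt d$. There is a Markov kernel $q$ from $\mathbb R^d$ to $\mathcal Y$ such that, for every $\theta$ with $\max_{x\in\mathcal Y}\theta^\top x\ge r$, the action $x\sim q(\theta+g)$ satisfies*
$$\mathbb E[\theta^\top x]\ge r^3/(4d).$$

Here is the idea of the proof, which is in §A. Put a prior on $\theta$, reveal the observation gradually, and track the reward of a posterior sample of the best action $x^*$. This reward changes at rate $\mathbb E[(\theta-\bar\theta)^\top\Sigma x^*]$, where $\bar\theta$ and $\Sigma$ are the posterior mean and covariance. That rate has no evident sign. We therefore add noise along the directions in which $\Sigma$ is large. This replaces $\Sigma$ by a matrix that acts nearly as $(r^2/d)I$, and makes the rate of order $r^3/d$.

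Theorem 5 controls only an expectation, which could come from rare data sets. Lemma 4 converts it into a second moment bound for typical data, which yields the following (§B.1). Let $\beta_0=1/(8\sqrt d)$.

**Theorem 6.** *Every symmetric domain has $(\beta,\gamma)$-scouts with budget $\kappa(\beta)/\gamma^2$, where*
$$\kappa(\beta)=\begin{cases}Cd\log^3(2d)&\beta\le\beta_0,\\ C\beta d^2&\beta>\beta_0.\end{cases}$$
*On the Euclidean ball one may take $\kappa(\beta)=C(d+\beta^2d^2)$.*

### 3.4 The Scout-and-Audit Test

For $i\ge1$, set $\gamma_i=2^{-i}$, $\ell_i=\log(8i^2/\delta)$, and
$$B_i=\gamma_i^{-2}\inf\Big\{\kappa(\beta)+\ell_i/\beta^2:\ \min(3/4,\,2\alpha/\gamma_i)\le\beta\le3/4\Big\}.$$
Let $\beta_i$ attain this infimum within a factor of two.

> **Algorithm 1 (Scout-and-Audit).**
>
> On odd rounds, process the jobs $(i,p)$, for integers $i,p\ge1$, in increasing order of $p^3B_i$. Each job has three steps.
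> 1. *Scout.* Run a fresh $(\beta_i,\gamma_i)$-scout, obtaining $x$.
> 2. *Audit.* Play $x$ for $\lceil72p\ell_i/(\beta_i\gamma_i)^2\rceil$ rounds.
> 3. If the average score is at least $\alpha+\beta_i\gamma_i/6$, stop, declare feasibility, and return $x$.
>
> On even rounds, run a valid test, such as EOGT, at levels $\delta/2,\delta/4,\dots$. Move to the next level whenever it declares feasibility. If it declares infeasibility, stop with that verdict.

#### 3.4.1 Analysis of Reliability

An action with $a^\top x<\alpha$ passes audit $(i,p)$ with probability at most $e^{-p\ell_i}$, and $\sum_{i,p}e^{-p\ell_i}\le\delta$. On a feasible instance, the even rounds give a wrong verdict with probability at most $\delta$. So the test is reliable and constructive, however the scouts behave.

#### 3.4.2 Control on the Stopping Time

Let $\Lambda=L+\log\log(e/\Gamma)$. The following is proved in §B.2.

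**Theorem 7.** *Algorithm 1 is valid and constructive. On feasible instances:*

*(a) if $\alpha\le\Gamma$, then $\Gamma^2\mathbb E[\tau]\lesssim d^{4/3}\Lambda^{1/3}+\Lambda+d^2\alpha/\Gamma$;*

*(b) if $\alpha\le\Gamma/(32\sqrt d)$, then $\Gamma^2\mathbb E[\tau]\lesssim d\Lambda+d\log^3(2d)$;*

*(c) if $\mathcal X$ is the ball and $\alpha\le\Gamma/\sqrt d$, then $\Gamma^2\mathbb E[\tau]\lesssim d\sqrt\Lambda+\Lambda$.*

**Implications.** At fixed confidence and small tolerance, $\widetilde O(d/\Gamma^2)$ samples suffice on every symmetric domain. More generally, the cost is $o(d^2/\Gamma^2)$ whenever $\alpha=o(\Gamma)$ and $\Lambda=o(d^2)$.

### 3.5 Multiple Constraints

Suppose we observe $Ax_t+\mathcal N(0,I_m)$, where the $m$ rows of $A$ have norm at most one. We test if $Ax\ge\alpha\mathbf 1$ has a solution in $\mathcal X$. The signal level is $\Gamma=H(A)-\alpha$, where $H(A)=\max_x\min_j(Ax)^j$.

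**Proposition 8.** *Let $\mathcal X$ also be convex. There is a valid constructive test satisfying the bounds of Theorem 7(a,b) up to a factor $m\,\mathrm{polylog}(md/\Gamma)$, with $384$ in place of $32$ in (b).*

The proof, in §B.3, boosts the single-constraint scout by cutting planes.

## 4 Minimax Lower Bounds

Let $\beta_*=\sqrt{\log(d)/d}$, and assume that $d$ exceeds a large absolute constant.

**Theorem 9.** *Let $0<\alpha\le\Gamma\le1/3$. For each bound below there is a symmetric convex domain on which every reliable test has a feasible instance, of signal level in $[\Gamma,2\Gamma]$, that obeys it.*

*(a) $\Gamma^2\mathbb E[\tau]\gtrsim\min\{dL/\log d,\ d^{4/3}L^{1/3}\}+L$.*

*(b) $\Gamma^2\mathbb E[\tau]\gtrsim d^2\alpha/\Gamma$, provided that $\alpha\ge C\beta_*\Gamma$, and that either the test is constructive or $L\ge d$.*

*(c) $\Gamma^2\mathbb E[\tau]\gtrsim d\sqrt L+L$, where the domain is the ball.*

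*Moreover, for $\beta\ge C\beta_*$ and $\gamma\le1/2$, there is a domain on which every $(\beta,\gamma)$-scout needs $c\beta d^2/\gamma^2$ samples.*

The hard domain (§C) is spanned by a random code with $e^{\Theta(\beta d)}$ words, and $a$ is aligned with one of them. The code is large enough that, for $\beta d^2/\Gamma^2$ rounds, the data look as if $a$ were Gaussian. It is small enough that no action is well aligned with the posterior mean. The best $\beta$ depends on $\delta$, and so does the domain.

Repeating a constraint $m$ times transfers these bounds to §3.5, with a loss of a factor $m$.

**Corollary 10.** *In the setting of Theorem 9, suppose $\log\log(e/\Gamma)\le L$. The minimax value of $\Gamma^2\mathbb E[\tau]$ over signal levels in $[\Gamma,2\Gamma]$, on the worst symmetric domain, is*
$$\asymp\ d^{4/3}L^{1/3}+L+d^2\alpha/\Gamma$$
*whenever $L\ge d$. The same holds for all $L\ge\sqrt d\log^{3/2}d$ if either $\alpha\le\Gamma/\sqrt d$ or the tests must be constructive.*

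*Proof.* In these ranges $d^{4/3}L^{1/3}$ lies between $\beta_*d^2$ and $dL/\log d$. Combine Theorems 7(a) and 9(a,b). ∎

## 5 Discussion

The search cost hidden by the limit $\delta\to0$ grows with the required confidence, because a more confident test needs a more informative action. Theorems 6 and 9 also show a jump in the worst-case cost of weak learning. It rises from about $d$ to about $d^{3/2}$ as $\beta$ crosses $d^{-1/2}$.

The results have several limits. The stopping time bounds use Gaussian noise, although the audits need only subGaussian noise. The kernel in Theorem 5 comes from a minimax argument, and we do not claim computational efficiency. Logarithmic gaps remain for $L<\sqrt d\log^{3/2}d$. Finally, we have not determined the cost of nonconstructive tests when $L\ll d$ and the term $d^2\alpha/\Gamma$ dominates.

## A Proof of Theorem 5

**Reduction to a prior.** Kernels form a convex, weak-* compact subset of $L^\infty(\mathbb R^d)^{\mathcal Y}$. The reward at each $\theta$ is a continuous affine function on this set. By the finite intersection property, it suffices to handle finitely many $\theta$ at a time. By a separating hyperplane, it then suffices to attain average reward $r^3/(4d)$ under each finitely supported prior on admissible $\theta$.

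We may take the prior to be symmetric. Otherwise, multiply the observation by a random sign, apply the kernel for the symmetrised prior, and multiply its output by the same sign.

**The sampler.** Let $x^*=x^*(\theta)$ maximise $\theta^\top x$ over $\mathcal Y$. Put $\lambda=r^2/d\le1$ and $\epsilon=1/n$ for a large integer $n$. By sufficiency, from $\theta+g$ we can simulate $y_1,\dots,y_n$ that are independent and $\mathcal N(\sqrt\epsilon\,\theta,I)$ given $\theta$.

We define degraded observations $z_j$ recursively. Given $z_1,\dots,z_j$, let $\bar\theta_j$ and $\bar x_j$ be the posterior means of $\theta$ and $x^*$, and let $\Sigma_j$ be the posterior covariance of $\theta$. With fresh standard Gaussians $g_j$, set
$$V_j=\lambda(\Sigma_j+\lambda I)^{-1},\qquad z_{j+1}=V_j^{1/2}y_{j+1}+(I-V_j)^{1/2}g_{j+1}.$$
Given $\theta$ and $z_1,\dots,z_j$, the law of $z_{j+1}$ is $\mathcal N(\sqrt\epsilon\,V_j^{1/2}\theta,I)$.

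The sampler outputs a draw from the posterior of $x^*$ given $z_1,\dots,z_n$. Its average reward is $v_n$, where $v_j=\mathbb E[\bar\theta_j^\top\bar x_j]$. By symmetry, $v_0=0$.

**One step.** Condition on $z_1,\dots,z_j$, write $\mathbb E_j$ for the conditional expectation, and drop the other subscripts $j$. Let $u=V^{1/2}(\theta-\bar\theta)$ and $w=z_{j+1}-\sqrt\epsilon\,V^{1/2}\bar\theta$. Bayes' rule reweights each atom by $\exp(\sqrt\epsilon\,u^\top w-\epsilon\|u\|^2/2)$.

The softmax map has bounded second derivatives. So for $f\in\{\theta,x^*\}$, the posterior mean of $f$ changes by
$$\sqrt\epsilon\,\mathbb E_j[fu^\top]\,w+O\big(\epsilon(1+\|w\|^2)\big).$$
Here and below, the $O(\cdot)$ constants depend only on $d$ and the support of the prior. Both changes have conditional mean zero. Also $\mathbb E_j[ww^\top]=I+O(\epsilon)$ and $\mathbb E_j\|w\|^4=O(1)$. Hence the conditional expected change in $\bar\theta^\top\bar x$ is
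$$\epsilon\,\mathbb E_j\big[(\theta-\bar\theta)^\top V\Sigma\,x^*\big]+O(\epsilon^{3/2}).$$
Since $V\Sigma=\lambda(I-V)$, this expectation equals
$$\lambda\Big(\mathbb E_j[\theta^\top x^*]-\bar\theta^\top\bar x-\mathbb E_j\big[(\theta-\bar\theta)^\top Vx^*\big]\Big).$$
Because $\|x^*\|\le1$ and $\lambda^2t/(t+\lambda)^2\le\lambda/4$ for all $t\ge0$,
$$\mathbb E_j\big[(\theta-\bar\theta)^\top Vx^*\big]\le\sqrt{\operatorname{tr}(V\Sigma V)}\le\sqrt{d\lambda/4}=r/2 .$$

**Conclusion.** As $\theta^\top x^*\ge r$, we obtain
$$v_{j+1}\ge v_j+\epsilon\lambda(r/2-v_j)-O(\epsilon^{3/2}).$$
Iterating gives $v_n\ge(1-e^{-\lambda})r/2-O(n^{-1/2})$. Since $1-e^{-\lambda}\ge0.63\lambda$, a large enough $n$ gives $v_n\ge\lambda r/4=r^3/(4d)$. ∎

## B Analysis of the Scouts and of the Test

### B.1 Proof of Theorem 6

We first turn a second moment into a good action, using the dyadic allocation of effort due to Levin (1987).

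**Lemma 11.** *Let $0<\rho\le2\gamma\le2$ and $J=\lceil\log_2(4\gamma/\rho)\rceil$. Given a symmetric law $\mu$ on $\mathcal X$, there is a procedure with budget $O(J^3/\rho^2)$ that has the following property. If $h(a)\le2\gamma$ and $\mathbb E_\mu(a^\top x)^2\ge8\rho^2$, then with probability at least $2/3$ it returns $x$ with $a^\top x\ge\rho$.*

*Proof.* Let $Z=a^\top x$ for $x\sim\mu$, and let $u_j=2^j\rho$. Then
$$Z^2\le4\rho^2+\sum_{j=1}^J4u_j^2\,\mathbf 1\{|Z|\ge u_j\}.$$
Taking expectations and using symmetry, some $j$ has $\mathbb P(Z\ge u_j)\ge4^{-j}/(2J)$.

For each $j\le J$, draw $4J4^j$ candidates from $\mu$, and let $M\le6J4^J$ be their total number. Play each level-$j$ candidate $\lceil32\log(12M)/u_j^2\rceil$ times. Return any candidate whose average is at least $3u_j/4$, or an arbitrary action if there is none. As $u_j\le8$, the budget is $O(J^3/\rho^2)$.

With probability at least $1-e^{-2}$, some level-$j$ candidate has mean at least $u_j$. With probability at least $5/6$, every average is within its $u_j/4$ of the mean. On both events, the returned action has mean at least $u_1/2=\rho$. ∎

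Now assume $\gamma\le h(a)\le2\gamma$. We may take $\beta\ge\beta_0$, since a scout for $\beta_0$ serves all smaller $\beta$. Put $\rho=2\beta\gamma\ge\beta h(a)$. A call to Lemma 11 then costs $O(d\log^3(2d)/\gamma^2)$, which is also $O(\beta d^2/\gamma^2)$.

*Case 1: $\beta=\beta_0$.* Take $\mu$ uniform on the $\pm b_j$. Its second moment is $\|a\|^2/(2d)\ge\gamma^2/(2d)=8\rho^2$, so Lemma 11 applies.

*Case 2: $\beta_0<\beta\le1/128$.* Since $h$ is a norm, there is a finite symmetric $\mathcal Y\subset\mathcal X$ with $\max_{x\in\mathcal Y}\theta^\top x\ge h(\theta)/2$ for all $\theta$. Let $N=\lceil384\beta d/\gamma^2\rceil\le4d/\gamma^2$. Take $q$ from Theorem 5 with $r=\sqrt N\gamma/2\le\sqrt d$. For $x\sim q(\sqrt Na+g)$,
$$\mathbb E[a^\top x]\ge N\gamma^3/(32d)\ge6\rho .$$
Let $f(v)=\mathbb E_{x\sim q(\sqrt Na+v)}(a^\top x)^2$. By Cauchy–Schwarz, $\mathbb E\sqrt{f(g)}\ge6\rho$.

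Play each $b_j$ exactly $4N$ times, so that $\sqrt N\hat a=\sqrt Na+g/2$. Given $\hat a$, let $\mu$ be the law of a random sign times $x\sim q(\sqrt N\hat a+\frac{\sqrt3}2g')$. Its second moment is $F(g)$, in the notation of Lemma 4. That lemma and Markov's inequality give $F(g)\ge9\rho^2$ with probability at least $3/4$. So Lemma 11 succeeds with overall probability at least $1/2$, and the total budget is $O(\beta d^2/\gamma^2)$.

*Case 3: $\beta>\max(\beta_0,1/128)$.* Use $N=\lceil128d/\gamma^2\rceil$ and return a maximiser of $\hat a^\top x$. By Markov's inequality, $\|\hat a-a\|\le\gamma/8$ with probability at least $1/2$. In that case, whatever the value of $h(a)$,
$$a^\top x\ge h(a)-\gamma/4.\tag{1}$$
This is at least $\frac34h(a)$ when $h(a)\ge\gamma$.

*The ball.* Use the original coordinates. There is an absolute $c\in(0,1]$ such that the projection $a'$ of $a$ onto a uniformly random $d'$-dimensional subspace has $\|a'\|^2\ge c\|a\|^2d'/d$ with probability at least $3/4$. Let $d'=\lceil4\beta^2d/c\rceil$. If $d'\ge d$, use the scout of Case 3.

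Otherwise, play each vector of an orthonormal basis of the subspace $\lceil256d/(c\gamma^2)\rceil$ times. Given the event above, this estimates $a'$ within $\|a'\|/8$ with probability at least $3/4$. The normalised estimate then earns at least $\frac34\|a'\|\ge\beta\|a\|$. In both cases the budget is $O(dd'/\gamma^2)$. ∎

### B.2 Proof of Theorem 7

*Validity.* If $\Gamma<0$, the even rounds eventually stop the test. If $\Gamma>0$, then for all large $i$ we have $\beta_i=3/4$ and $\gamma_i\le2\Gamma$. By (1), each job at such a scale stops the test with probability at least $1/4$.

*The schedule.* As $i$ increases, $\ell_i$ grows and the range of $\beta$ shrinks, so $B_{i+1}\ge4B_i$. Job $(i,p)$ uses $O(pB_i)$ samples. Hence all jobs with $p^3B_i\le K$ finish within a time of order
$$\sum_{i:B_i\le K}B_i(K/B_i)^{2/3}=K\sum_{i:B_i\le K}(B_i/K)^{1/3}\lesssim K .$$

*The correct scale.* Suppose $\alpha\le\Gamma$, so that $h(a)\ge2\alpha$. Choose $i$ with $\gamma_i\le h(a)\le2\gamma_i$. Either $\beta_i\ge2\alpha/\gamma_i$ or $\beta_i=3/4$, and in both cases
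$$\beta_ih(a)-\alpha\ge\beta_i\gamma_i/3 .$$
So the output of a successful scout passes its audit with probability at least $1/2$. Each job $(i,p)$ therefore stops the test with conditional probability at least $1/4$. A geometric variable has a finite third moment, so $\mathbb E[\tau]\lesssim B_i$.

Since $\gamma_i\ge\Gamma/2$ and $\ell_i\lesssim\Lambda$,
$$\Gamma^2\mathbb E[\tau]\lesssim\kappa(\beta)+\Lambda/\beta^2\qquad\text{whenever }\min(3/4,4\alpha/\Gamma)\le\beta\le3/4 .$$
For (a), take $\beta=\min\{3/4,\max(4\alpha/\Gamma,(\Lambda/d^2)^{1/3})\}$, and use $d\log^3(2d)\lesssim d^{4/3}$. For (b), take $\beta=\beta_0$. For (c), take $\beta=\min\{3/4,4\Lambda^{1/4}/\sqrt d\}$. ∎

### B.3 Proof of Proposition 8

Let $m\ge2$. We build scouts that achieve $Ax\ge\beta H(A)\mathbf 1$ when $\gamma\le H(A)\le2\gamma$. For $\beta>1/16$, use Case 3 with $N=\lceil128md/\gamma^2\rceil$, maximising $\min_j(\hat Ax)^j$.

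Otherwise, we may assume $12\beta\ge\beta_0$. Put $\rho=2\beta\gamma$ and $T=\lceil3m\log(2/\rho)\rceil$. We keep a list of actions $x$, with estimates $v_x$ of $Ax$. Let $\Pi$ be the set of $\pi$ in the probability simplex $\Delta$ with $\pi^\top v_x\le3\rho$ for every listed $x$. Repeat the following $T$ times, stopping early if $\Pi$ has zero volume.

1. Let $\pi$ be the centroid of $\Pi$. Adding independent noise to $\pi^\top S_t$ simulates the single constraint $a=A^\top\pi$, for which $\gamma\le h(a)\le1$.
2. For each $\gamma'\in\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,1]$, run a $(12\beta,\gamma')$-scout $\lceil\log_2(4T)\rceil$ times.
3. List every output $x$, and estimate each coordinate of $Ax$ within $\rho$.

Choose the sample sizes in step 3 so that all estimates in the whole procedure are accurate with probability at least $3/4$. Since $\rho^{-2}\lesssim d/\gamma^2$, the budget is at most $m\,\mathrm{polylog}(md/\gamma)\,\kappa(12\beta)/\gamma^2$.

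With probability at least $1/2$, all estimates are accurate and every iteration finds an $x$ with $\pi^\top Ax\ge6\rho$. Each iteration then cuts off the centroid. By Grünbaum (1960), this multiplies the volume of $\Pi$ by at most $1-1/e$.

Suppose that at the end some $\pi_0\in\Delta$ had $\pi_0^\top v_x\le2\rho$ for all listed $x$. As $\|v_x\|_\infty\le2$, the set $\Pi$ would contain $(1-\rho/2)\pi_0+(\rho/2)\Delta$. This has relative volume $(\rho/2)^{m-1}>(1-1/e)^T$, a contradiction. By the minimax theorem, some convex combination of the $v_x$ is at least $2\rho\mathbf 1$. The same combination of the actions satisfies $Ax\ge\rho\mathbf 1$, as required.

In Algorithm 1, add $\log m$ to $\ell_i$ and require all coordinates to pass the audit. The analysis is unchanged, because the extra logarithmic factor in the budget increases with $i$. ∎

## C Proof of the Lower Bounds

### C.1 A Gaussian Prior, and a Code That Imitates It

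Fix $\sigma\in(0,0.9]$, and put $s^2=\sigma^2/d$ and $\nu=\mathcal N(0,s^2I)$. Run a procedure for exactly $n$ rounds, playing $0$ after it stops. Include its private randomness in the transcript from the start. Let $P_a$ be the law of the transcript, and let $P=\int P_a\,\nu(da)$. Unless stated otherwise, expectations over instances use $a\sim\nu$.

Let $W_t=\sum_{j\le t}x_jx_j^\top$ and $Q_t=I-(I+s^2W_t)^{-1}$. The posterior after $t$ rounds is $\mathcal N(\bar a_t,s^2(I-Q_t))$. The matrices $Q_t$ are predictable and increasing, with $0\preceq Q_t\preceq I$ and $\operatorname{tr}Q_t\le s^2n$. Given the past, $\bar a_t-\bar a_{t-1}$ has law $\mathcal N(0,s^2(Q_t-Q_{t-1}))$. Consequently
$$\mathbb E\|\bar a_t\|^2\le s^4n,\qquad\mathbb E(a^\top x_t)^2\le s^2+\mathbb E\,h(\bar a_{t-1})^2.\tag{2}$$

**Lemma 12.** *For $\beta\in[\beta_*,1]$ there are a symmetric convex domain and a finite set of "planted" vectors, each with $h(a)=\|a\|\in[0.9\sigma,1.1\sigma]$, such that the following hold for every procedure and every $n\le\beta d^2/\sigma^2$.*

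*(i) The average of $P_a$ over the planted vectors is within $0.02$ of $P$ in total variation.*

*(ii) For $t\le n$, both $\mathbb E\,h(\bar a_t)^2$ and $\mathbb E(a^\top x_t)^2$ are at most $C_1\beta^2\sigma^2$, where $C_1$ is absolute.*

*Proof.* Let $k=\beta d$, so that $s^2n\le k$, and let $M=\lceil e^{204k}\rceil$. Draw $z_1,\dots,z_M$ independently from $\mathcal N(0,I/d)$, and let $\hat\nu$ be the empirical law of the $\sigma z_i$. We claim that two properties hold together with positive probability.

- **(P1)** $|\hat\nu(D)-\nu(D)|\le e^{-101k}$ for every set $D=\{\phi>0\}$, where $\phi$ is a polynomial of degree at most two.
- **(P2)** $\sum_{i\in S}z_i^\top Qz_i\le1000k$ for every $S$ of size $d$ and every $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le k$.

The sets in (P1) have VC dimension $O(d^2)$. So their expected largest discrepancy is $O(d/\sqrt M)$ (Vershynin, 2018, Theorem 8.3.23). As $k\ge\sqrt d$, (P1) has probability at least $1/2$.

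For (P2), let $Z_S$ have columns $z_i$, $i\in S$. The function $\sup_Q\|Q^{1/2}Z_S\|_F$ is $1$-Lipschitz in $Z_S$, and its mean is at most $\sqrt k\,\mathbb E\|Z_S\|_{\rm op}\le2\sqrt k$. By Gaussian concentration, it exceeds $2\sqrt k+2\sqrt{\log M}$ with probability at most $M^{-2d}$. This threshold is below $\sqrt{1000k}$, and there are at most $M^d$ sets $S$. The claim follows.

Fix such a draw. For those $i$ with $\|z_i\|\in[0.9,1.1]$, call $\sigma z_i$ planted and $z_i/\|z_i\|$ a *word*. The domain is the convex hull of the words and their negatives. By (P1), the fraction of discarded indices tends to zero as $d$ grows, and the words span $\mathbb R^d$.

*Proof of (i).* Let $R(b)=dP_b/dP$. This is also the density of the posterior relative to $\nu$. For each transcript, $\log R(b)$ is quadratic in $b$. Put $T=e^{100k}$. Integrating (P1) over the level sets of $R$ gives
$$\int R\,d\hat\nu\ \ge\ \int\min(R,T)\,d\nu-e^{-k}.$$
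This holds for every transcript, so it does not matter that the procedure knows the code. Since $\int R\,d\nu=1$,
$$\mathrm{TV}\Big(\int P_b\,\hat\nu(db),\,P\Big)=\mathbb E\Big(1-\int R\,d\hat\nu\Big)_+\le\mathbb P(R(a)>T)+e^{-k}.$$
Now $\mathbb E\log R(a)=\frac12\mathbb E\log\det(I+s^2W_n)\le k/2$, and the negative part of $\log R(a)$ has mean at most $1$. Thus $\mathbb P(R(a)>T)\le(k/2+1)/(100k)\le0.01$. Removing the discarded indices changes the mixture by $o(1)$, which proves (i).

*Proof of (ii).* Call a word $w$ *exposed* at time $t$ if $w^\top Q_tw>1300\beta$. Exposure is predictable and permanent. By (P2), fewer than $d$ words are ever exposed.

Split the martingale $w^\top\bar a_t$ into its increments at unexposed times and at exposed times. The first part has conditionally Gaussian increments of total variance at most $1300\beta s^2$. It is therefore subGaussian with that variance proxy.

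For the second parts, number the exposed words in order of exposure, breaking ties by index. Let $D_j$ be the second part for the $j$th such word, or zero if there is none. The identity of this word is predictable from its exposure onwards. So $D_j$ also has conditionally Gaussian increments, of total variance at most $s^2$.

The largest square among $K$ subGaussian variables with variance proxy $v$ has mean $O(v\log(2K))$. Hence
$$\mathbb E\,h(\bar a_t)^2\lesssim\beta s^2\log M+s^2\log d\lesssim\sigma^2(\beta^2+\beta_*^2).$$
Together with (2), this proves (ii). ∎

### C.2 Proof of Theorem 9

Set $\sigma=(\Gamma+\alpha)/0.9$, so that $\sigma\asymp\Gamma$. Any $a$ with $h(a)=\|a\|\in[0.9\sigma,1.1\sigma]$ has norm at most one and signal level in $[\Gamma,2\Gamma]$. In each part we suppose that the test has mean stopping time at most $n/20$ on all these instances, and derive a contradiction for a suitable $n$.

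Let $E$ be the event that feasibility is declared by time $n$. Each of these instances has $P_a(E)\ge0.85$. Hence $P(E)\ge3/4$. On the code domains this follows from Lemma 12(i), and on the ball from the concentration of $\|a\|$ under $\nu$.

The instance $a=0$ is infeasible, so $P_0(E)\le\delta$. Data processing and the convexity of relative entropy give
$$\frac L4\le\frac34L-\log2\le\mathrm{KL}(P\|P_0)\le\frac12\sum_{t\le n}\mathbb E(a^\top x_t)^2.\tag{3}$$
The same inequality for a single $P_a$ in place of $P$ holds for every $n$. It gives the term $L$ in (a) and (c).

**Part (a).** On the domain of Lemma 12, the right side of (3) is at most $C_1n\beta^2\sigma^2/2$. This is a contradiction for
$$n=\big\lfloor\sigma^{-2}\min\{\beta d^2,\ L/(3C_1\beta^2)\}\big\rfloor .$$
Take $\beta$ to be the point of $[\beta_*,1]$ nearest to $(L/d^2)^{1/3}$.

**Part (c).** On the ball, (2) and (3) give $L/2\le s^2n+(s^2n)^2$. This fails for $n=\lfloor cd\sqrt L/\sigma^2\rfloor$.

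**Part (b), constructive tests.** Apply Lemma 12 with $\beta=c\alpha/\sigma$, for a small absolute $c$. The hypothesis on $\alpha$ ensures that $\beta\ge\beta_*$. Let $n$ be the largest even integer not exceeding $\beta d^2/\sigma^2$.

On each planted instance, the test returns a feasible $\hat x$ by time $n/2$ with probability at least $1/2$. Modify the procedure to play $\hat x$ (or $0$, if there is none) in the last $n/2$ rounds, and let $\bar S$ be their average score. Under the planted mixture, Chebyshev's inequality gives
$$\mathbb P(\bar S\ge\alpha/2)\ge1/2-8/(n\alpha^2).$$
Under $P$, Lemma 12(ii) gives $\mathbb E\bar S^2\le C_1c^2\alpha^2+2/n$. So the same event has probability at most $4C_1c^2+8/(n\alpha^2)$. Since $n\alpha^2\gtrsim\beta^3d^2\ge\sqrt d$, this contradicts Lemma 12(i).

This argument used only that an action of value at least $\alpha$ is found with probability $1/2$. Taking $\sigma=\gamma/0.9$ and $\alpha=\beta'\gamma$, it also proves the claim for $(\beta',\gamma)$-scouts.

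**Part (b), $L\ge d$.** Keep this $\beta$ and $n$, and let $k=\beta d$. We compare $P$ with a mixture of infeasible instances. Let $s_0^2=100\beta s^2$ and $\nu_0=\mathcal N(0,s_0^2I)$. For $u\sim\nu_0$ and any fixed transcript,
$$\mathbb E\,h(u)\lesssim s_0\sqrt k=10c\alpha,\qquad\mathbb E\|u\|^2\le100c,\qquad\mathbb E[u^\top W_nu]\le100c^2d .$$
So for small $c$, the symmetric set
$$U=\{u:\ h(u)<\alpha/2,\ \|u\|\le1/2,\ u^\top W_nu\le d/10\}$$
has $\nu_0(U)\ge1/2$.

By (2), $\mathbb E\|\bar a_n\|^2\le s^2k=s_0^2d/100\le c$. Together with Lemma 12(ii) and Markov's inequality, this shows that for small $c$ the event
$$E'=E\cap\{h(\bar a_n)\le\alpha/2,\ \|\bar a_n\|\le1/2,\ \|\bar a_n\|^2\le s_0^2d/10\}$$
has $P(E')\ge1/2$. On $E'$, the set $\bar a_n+U$ lies in the set $\mathcal I=\{b:\|b\|\le1,\ h(b)<\alpha\}$ of infeasible instances.

The posterior density at its mode is at least the maximum of the prior density, so $R(\bar a_n)\ge1$. Also, $\log R$ has Hessian $-W_n$. Therefore, on $E'$, for some linear function $\ell$,
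$$\int_{\bar a_n+U}R\,d\nu_0=R(\bar a_n)\,e^{-\|\bar a_n\|^2/(2s_0^2)}\int_Ue^{\ell(u)-u^\top W_nu/2}\,\nu_0(du)\ \ge\ \tfrac12e^{-d/10}.$$
The last step pairs $u$ with $-u$ and uses $\cosh\ge1$. Reliability now gives
$$\delta\ \ge\int_{\mathcal I}P_b(E)\,\nu_0(db)=\mathbb E\Big[\mathbf 1_E\int_{\mathcal I}R\,d\nu_0\Big]\ \ge\ \tfrac14e^{-d/10}.$$
This contradicts $\delta\le e^{-d}$. ∎
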